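\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vb}{\overline{v}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Fault-Tolerant Aggregation with Linear Prediction:\\ Moment Thresholds on Regular Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mass-Distribution with Flow-Updating and Linear Prediction (MDFU-LP) is an averaging heuristic of Almeida, Baquero, Farach-Colton, Jesus and Mosteiro. It replaces each lost message by a linear extrapolation of the last two messages received. We ask how much independent message loss it can tolerate, and we show that the answer depends on which moment of the error is measured.

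On every network with a cycle and for every nonzero input, the mean-square error diverges exponentially once the loss rate $f$ is close enough to $1$. On $d$-regular two-sided spectral expanders with $d$ above a constant, this transition occurs at $1-f=\exp(-\Theta(d))$. On the same expanders, however, the estimates converge to the exact average almost surely for \emph{every} $f<1$, on the time scale $(1-f)^{-2}$. More generally, for $q$ in an interval around $2$ that depends on the expansion, the $q$th moment has no transition if $q<2$, and has one at $1-f=\Theta(d^{-(q-1)/(q-2)})$ if $q>2$.

\parhead{Keywords} Aggregate computation, Message loss, Linear prediction, Moment stability, Expanders.
\end{abstract}

\section{Introduction}

The nodes of a network can average their input values by repeatedly handing a share of their current estimates to their neighbors. When messages are lost, the shares they carry disappear. Flow-Updating~\cite{FU} avoids this by transmitting cumulative quantities, called \defn{flows}, so that one delivery makes up for all earlier losses on a link.

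Almeida, Baquero, Farach-Colton, Jesus and Mosteiro~\cite{MDFU} combined the two ideas in a protocol called MDFU. Its flows grow forever, so an outdated flow biases the estimates. Their remedy, \defn{MDFU with Linear Prediction} (MDFU-LP), extrapolates each incoming flow along the line through its last two received values. They proposed it as a heuristic and simulated it with loss rates of up to $80\%$. Their explanation for its success is that the slopes of the flows settle, so that the predictions keep improving.

In this paper we ask whether there is a loss rate at which this stops working. Two effects compete. Averaging over many neighbors damps prediction errors. On the other hand, a slope measured between two deliveries that happen to be close together is afterwards used for a long time. It turns out that the second effect can ruin the mean-square error while almost every run still converges.

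\parhead{Our results}
Let $f$ be the loss rate and $p=1-f$. We first show that MDFU-LP does break down. On any network that has a cycle and maximum degree $\Delta$, and for any nonzero input, the mean-square error diverges exponentially if $p\le\exp(-C\Delta^2)$. On $d$-regular networks with $d\geq2$, it suffices that $p\le\exp(-Cd)$ (Theorem~\ref{thm:div}).

We then prove a matching converse on $d$-regular networks whose nontrivial normalized eigenvalues have modulus at most $\mu<1$ (Theorems~\ref{thm:conv} and~\ref{thm:thr}). Let $q$ lie in a certain interval around $2$, which exhausts $(1,\infty)$ as $\mu\to0$, and let $d\ge d_0(q,\mu)$. The $q$th moment of the error behaves as follows, with constants independent of the number of nodes $n$.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
\hline
moment & converges if & diverges if\\
\hline
$q<2$ & $p>0$ & never\\
$q=2$ & $p\ge\exp(-cd)$ & $p\le\exp(-Cd)$\\
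$q>2$ & $p\ge Cd^{-(q-1)/(q-2)}$ & $p\le cd^{-(q-1)/(q-2)}$\\
\hline
\end{tabular}
\end{center}
Consequently, one fixed degree suffices for almost sure convergence on these expanders at all loss rates. For nonnegative inputs, relative error $\xi$ is reached in $O(p^{-2}\ln(n/(p\xi)))$ rounds with high probability, and the factor $p^{-2}$ is necessary (Theorem~\ref{thm:time}).

The divergence is also visible in a single run. Fix $d\geq2$ and $p\le\exp(-Cd)$, and take inputs in $[1,2]$. On a large $d$-regular network, the root mean square error over the nodes then climbs to $n^{\Omega(1)}$ with high probability (Corollary~\ref{cor:peak}). On the expanders above, the same run later converges to the exact average.

\parhead{Roadmap}
Section~\ref{sec:prelim} gives the model and discusses earlier work, and Section~\ref{sec:alg} describes the protocol. Divergence is proved in Section~\ref{sec:div} and convergence in Section~\ref{sec:conv}. Section~\ref{sec:time} derives the thresholds and the convergence time.

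\section{Preliminaries}
\label{sec:prelim}

\parhead{Model}
We use the model of~\cite{MDFU}. The network is a connected simple undirected graph on $n$ nodes with maximum degree $\Delta$. For neighbors $i\sim j$, the larger of their degrees is $D_{ij}$. Each edge carries two directed \defn{links}, and the link $\ell=(j,i)$ has \defn{sender} $j$. In every round $t\ge1$ one message is sent on each link. It is delivered ($\chi_\ell(t)=1$) with probability $p=1-f>0$ and lost ($\chi_\ell(t)=0$) otherwise, independently over links and rounds. We write $\cF_t$ for the history up to round $t$. A process $X$ is \defn{adapted} if each $X(t)$ is $\cF_t$-measurable.

For a $d$-regular network, let $R$ be the adjacency matrix divided by $d$, and let $\Pi$ be the matrix with all entries $1/n$. The network is a \defn{$\mu$-expander} if the spectral norm of $R-\Pi$ is at most $\mu\in(0,1)$. For fixed $\mu$, large complete graphs are examples. So are random regular graphs of large constant degree, with high probability~\cite{Friedman}.

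\parhead{Problem}
Node $i$ has a real input $v_i$ and keeps an estimate $e_i(t)$ of the average $\vb$. For a vector $X$ indexed by nodes or by links, $|X|_q^q$ is the \emph{average} of the $q$th powers of the moduli of its entries. The \defn{$q$th moment} of the error is $\E|e(t)-\vb|_q^q$. In particular, $|e(t)-\vb|_2$ is the root mean square error used in~\cite{MDFU}. If $\vb>0$, the \defn{convergence time} $t_\xi$ is the first round from which $\max_i|e_i(t)-\vb|\le\xi\vb$ holds forever.

Throughout, $T=\lceil1/p\rceil$, so that $1\le pT\le2$. The thresholds are governed by
\begin{equation}
\label{eq:Lambda}
\Lambda_q(p)=p^{2-q}\sum_{a=1}^{T}a^{1-q}=
\begin{cases}
\Theta(1)&\text{if }1<q<2,\\
\Theta(1+\ln(1/p))&\text{if }q=2,\\
\Theta(p^{2-q})&\text{if }q>2,
\end{cases}
\end{equation}
where the implied constants depend only on $q$.

\parhead{Previous Work}
The analysis in~\cite{MDFU} covers reliable communication and, for small loss rates, the expected estimates of MDFU without prediction. We know of no published proof that MDFU-LP converges, or fails to converge, under message loss.

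Other protocols are known to average exactly under loss. Push-Sum~\cite{KDG} can be made robust by sending running sums of values and of weights~\cite{DHV,Su}, and sharp almost sure rates for ratio protocols are given in terms of Lyapunov exponents in~\cite{GG}. These analyses rest on products of nonnegative matrices. Extrapolation has negative and unbounded coefficients, so they do not apply here. Relaxed ADMM also converges almost surely over lossy links~\cite{ADMM}, and it does not extrapolate.

The closest work is that of Donato Ridgley, Freeman and Lynch~\cite{SH}, who also extrapolate linearly growing messages. Their slope comes from the receiver's own estimate, so it involves no division by a random gap. They certify convergence through matrix inequalities, either when all links fail together or for a known graph, and they evaluate the latter case on small directed cycles.

It is classical that a product of random matrices may contract almost surely while its high moments grow~\cite{Kesten}. Our contribution is to locate this phenomenon in MDFU-LP, with matching bounds that are uniform in $n$. The tools in Section~\ref{sec:conv} are standard: a small-gain argument, Hardy's inequality, Riesz--Thorin interpolation, Burkholder's inequalities~\cite{Burk}, and summation against an increasing process in the manner of Garsia~\cite{Garsia}.

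\section{MDFU-LP}
\label{sec:alg}

We restate Algorithm~2 of~\cite{MDFU}. Let $x_j(t)=\sum_{s=0}^{t-1}e_j(s)$. The flow that $j$ sends to $i$ in round $t$ is $x_j(t)/(2D_{ij})$. For $\ell=(j,i)$, let $\tau_\ell(t)$ be the last round up to $t$ in which $\ell$ delivered, or $0$ if there is none. The \defn{age} of the link is $a_\ell(t)=t+1-\tau_\ell(t)$.

The receiver keeps a \defn{velocity} $V_\ell$, with $V_\ell(0)=0$. A delivery in round $t+1$ sets it to $(x_j(t+1)-x_j(\tau_\ell(t)))/a_\ell(t)$, and a loss leaves it unchanged. For $t\ge0$, the predictions and the estimates are
\begin{equation}
\label{eq:alg}
\hat x_\ell(t)=x_j(\tau_\ell(t))+(t-\tau_\ell(t))V_\ell(t),
\qquad
e_i(t)=v_i+\sum_{j\sim i}\frac{\hat x_{(j,i)}(t)-x_i(t)}{2D_{ij}}.
\end{equation}
The \defn{discrepancy} of $\ell$ is the prediction error that a delivery in the next round would reveal:
\begin{equation}
\label{eq:J}
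J_\ell(t)=\hat x_\ell(t)+V_\ell(t)-x_j(t+1)=\sum_{s=\tau_\ell(t)}^{t}\bigl(V_\ell(s)-e_j(s)\bigr).
\end{equation}
It is adapted, and it satisfies
\begin{equation}
\label{eq:step}
\begin{aligned}
\hat x_\ell(t+1)-x_j(t+1)&=(1-\chi_\ell(t+1))J_\ell(t),\\
V_\ell(t+1)&=V_\ell(t)-\chi_\ell(t+1)J_\ell(t)/a_\ell(t).
\end{aligned}
\end{equation}

The following heuristic, which the proofs do not use, explains~\eqref{eq:Lambda}. In a $d$-regular network, correcting a discrepancy $J$ makes the receiver's flows jump by about $J/d$. On each of its $d$ outgoing links, with probability about $p^2a$, the jump falls between two deliveries that are $a\le T$ rounds apart. The false velocity $J/(da)$ is then used for about $1/p$ rounds. The $q$th moment is therefore multiplied by about $d\sum_{a\le T}p^2a\,(dpa)^{-q}=\Lambda_q(p)/d^{q-1}$.

\section{Divergence Under Heavy Loss}
\label{sec:div}

In this section $q\ge2$, and $c,C$ denote positive constants that depend only on $q$. Fix a subgraph of minimum degree $\delta\ge2$, and let $E'$ be the set of its links. Choose a permutation $\sigma$ of $E'$ that preserves senders and has no fixed point.

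A large false velocity could in principle be matched by later changes in the sender's flow. To exclude this, we compare two predictions of the same sender. Put
\[
Y_\ell=J_\ell-J_{\sigma\ell},\qquad U_\ell=V_\ell-V_{\sigma\ell}.
\]
If neither $\ell$ nor $\sigma\ell$ delivers in $(t,t+b]$, then by~\eqref{eq:J}
\begin{equation}
\label{eq:line}
Y_\ell(t+b)=Y_\ell(t)+bU_\ell(t),
\end{equation}
whatever happens elsewhere. For a process $X$ on links, let
\[
Z_X(H)=\sum_{t=0}^H\sum_{\ell\in E'}\E|X_\ell(t)|^q.
\]
The first lemma says that velocity corrections turn into large discrepancies.

\begin{lemma}
\label{lem:persist}
If $p\le1/2$, then $Z_{J/a}(H)\le Cp^qZ_Y(H+2T)$ for all $H$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:line} holds with $b=T$ on an event of probability $f^{2T}\ge c$ that is independent of $\cF_t$. Hence $T^q\E|U_\ell(t)|^q\le C\E|Y_\ell(t)|^q+C\E|Y_\ell(t+T)|^q$, and so $Z_U(H)\le Cp^qZ_Y(H+T)$.

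For $1\le b\le T$, consider the event that $\ell$ delivers in round $t+1$ and that there is no other delivery on $\ell$ or $\sigma\ell$ in $(t,t+b]$. It is independent of $\cF_t$ and has probability at least $cp$. On it, $U_\ell(t+b)=U_\ell(t)-J_\ell(t)/a_\ell(t)$ by~\eqref{eq:step}. For a fixed value of $t+b$ these events are disjoint. Summing over $t$ and $b$ gives $Z_U(H+T)\ge cpT\,Z_{U-J/a}(H)$. Thus $Z_{J/a}(H)\le CZ_U(H+T)$, and the claim follows. \qed
\end{proof}

The second lemma says that discrepancies cause velocity corrections one hop further on.

\begin{lemma}
\label{lem:amplify}
Suppose that $N=\lfloor1/(2p\Delta)\rfloor\ge1$. Then, for all $H$,
\[
Z_{J/a}(H+T)\ge cp^2\delta\Delta^{-q}\Bigl(\sum_{a=1}^Na^{1-q}\Bigr)Z_Y(H).
\]
\end{lemma}

\begin{proof}
Let $J^\circ_{(k,j)}(t,b)$ be the value that $J_{(k,j)}(t+b)$ would take if all messages were lost in $(t,t+b]$. It is $\cF_t$-measurable. It equals the true value whenever, in those rounds, $k$ receives nothing and $(k,j)$ delivers nothing.

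Fix $t\ge0$, $1\le a\le2N$ and $\ell=(j,i)\in E'$. We define events concerning the rounds $(t,t+a]$. In all of them $\ell$ delivers in round $t+1$ only, so that $a_\ell(t+a)=a$.
\begin{itemize}
\item In $\cE$, node $j$ receives nothing.
\item In $\cE_{k,b}$, defined for $(k,j)\in E'$ with $k\ne i$ and for $0\le b<a$, node $k$ receives nothing, and $j$ receives only the message from $k$ in round $t+b+1$.
\end{itemize}
These events are disjoint and independent of $\cF_t$. Each prescribes at most $(2\Delta+1)a\le3/p$ losses. Hence $\Pr(\cE)\ge cp$ and $\Pr(\cE_{k,b})\ge cp^2$.

On $\cE$ and on $\cE_{k,b}$, the discrepancy $J_\ell(t+a)$ equals $\cF_t$-measurable quantities, which we call $y$ and $y+y_{k,b}$. The prediction on $\ell$ is the same in both cases, because $x_j(t+1)$ is $\cF_t$-measurable. By~\eqref{eq:step}, the extra delivery in $\cE_{k,b}$ subtracts $J^\circ_{(k,j)}(t,b)(1+s/a')$ from $\hat x_{(k,j)}(t+b+1+s)$, where $a'$ is the age of $(k,j)$ in round $t+b$. These changes all have the same sign. By~\eqref{eq:alg}, each new value of $x_j$ is $v_j$ plus a nonnegative combination of its previous value and the predictions held by $j$, and each prediction has coefficient at least $1/(2\Delta)$. Therefore
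\[
|y_{k,b}|\ge|J^\circ_{(k,j)}(t,b)|/(2\Delta).
\]
There are at most $\Delta a\le1/p$ pairs $(k,b)$, so
\begin{align*}
\E\bigl(|J_\ell(t+a)|^q\,;\,a_\ell(t+a)=a\bigr)
&\ge cp^2\sum_{k,b}\E\bigl(|y|^q+|y+y_{k,b}|^q\bigr)\\
&\ge cp^2\Delta^{-q}\sum_{k,b}\E|J^\circ_{(k,j)}(t,b)|^q.
\end{align*}
Divide by $a^q$ and sum over $t\le H$, $a\le2N\le T$ and $\ell\in E'$. Each link of $E'$ occurs as $(k,j)$ for at least $\delta-1\ge\delta/2$ links $\ell$. Moreover, $\sum_{a=b+1}^{2N}a^{-q}\ge c(b+1)^{1-q}$ for $b<N$. Pairing each link with its image under $\sigma$ and using~\eqref{eq:line}, we obtain
\[
Z_{J/a}(H+T)\ge cp^2\delta\Delta^{-q}\sum_{t\le H}\sum_{\ell\in E'}\sum_{b=0}^{N-1}(b+1)^{1-q}\,\E|Y_\ell(t)+bU_\ell(t)|^q.
\]
Given reals $Y$ and $U$, call $b$ good if $|Y+bU|\ge|Y|/2$. If $b$ is not good, then $b|U|<3|Y|/2$, so $\lfloor b/3\rfloor$ is good. The weights $(b+1)^{1-q}$ decrease, so the good indices carry at least a quarter of the total weight. The claim follows. \qed
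\end{proof}

Together, the lemmas give the following theorem. It applies with $\delta=2$ to any network with a cycle, and with $\delta=\Delta=d$ to any $d$-regular network with $d\ge2$.

\begin{theorem}
\label{thm:div}
For each $q\ge2$ there is a constant $C_q$ with the following property. Consider MDFU-LP with any input $v\ne0$ on a network that has maximum degree $\Delta$ and a subgraph of minimum degree $\delta\ge2$. If $\Lambda_q(p)\ge C_q\Delta^q/\delta$, then for all large $t$,
\[
\max_{s\le t}\E|e(s)-\vb|_q^q\ge\exp(pt/10).
\]
\end{theorem}

\begin{proof}
We have $\Delta^q/\delta\ge\Delta^{q-1}$. For large $C_q$, the hypothesis thus gives $N\ge1$ if $q>2$, and $N\ge p^{-1/2}$ if $q=2$. In both cases $p\le1/2$ and $\sum_{a\le N}a^{1-q}\ge c\sum_{a\le T}a^{1-q}$. Lemmas~\ref{lem:persist} and~\ref{lem:amplify} yield
\begin{equation}
\label{eq:double}
Z_Y(H+3T)\ge c\,\delta\Delta^{-q}\Lambda_q(p)Z_Y(H)\ge2Z_Y(H).
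\end{equation}

Next we check that $Z_Y$ is not identically zero. Fix $\ell=(j,i)\in E'$ and a shortest path $k_0,\dots,k_m=j$ from the set of nodes with nonzero input to $j$. With positive probability, the only deliveries up to round $m+1$ are on $(k_{s-1},k_s)$ in round $s$, for $1\le s\le m$, and on $\ell$ in round $m+1$. Then $x_{k_s}(s+1)\ne0$ by induction, and $Y_\ell(m+1)=\frac{m+2}{m+1}x_j(m+1)\ne0$.

Finally, each velocity is zero or an average of earlier estimates of the sender. By~\eqref{eq:J}, $|Y_\ell(t)|\le4(t+1)\max_{s\le t}|e_j(s)|$, and so
\begin{equation}
\label{eq:back}
Z_Y(t)\le Cn\Delta(t+1)^{q+2}\max_{s\le t}\E|e(s)|_q^q.
\end{equation}
By~\eqref{eq:double}, the left side is eventually at least a positive multiple of $2^{pt/6}$. Since $(\ln2)/6>1/10$, the claim follows. \qed
\end{proof}

\begin{corollary}
\label{cor:peak}
Fix $d\ge2$ and $p\le\exp(-C_2d)$. There is $\beta>0$ such that every $d$-regular network with inputs in $[1,2]$ has a round $t=O(\ln n)$ in which $|e(t)-\vb|_2\ge n^\beta$ with probability $1-O(n^{-1/2})$. The constants depend only on $d$ and $p$.
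\end{corollary}

\begin{proof}
Take $q=2$ and let the subgraph be the whole network. If $\ell=(j,i)$ delivers in round $1$ and $\sigma\ell$ does not, then $Y_\ell(1)=2v_j$. Hence $Z_Y(1)\ge pfnd$. By~\eqref{eq:double} and~\eqref{eq:back}, the conclusion of Theorem~\ref{thm:div} holds from a round that depends only on $d$ and $p$.

With $k=t-\tau_\ell(t)$, we have $|\hat x_\ell(t)|\le(1+2k)\max_{s\le t-k}|x_j(s)|$. By induction, all $|x_j(t)|$ and $|\hat x_\ell(t)|$ are at most $3^t$, and so $|e_i(t)-\vb|\le2\cdot3^t$. Estimates in round $t$ at distance more than $2t$ are independent. Hence the variance of $|e(t)-\vb|_2^2$ is at most $16d(81d^2)^t/n$. This is $O(n^{-1/2})$ for all $t\le t_1=\lfloor\ln n/(2\ln(81d^2))\rfloor$. For large $n$, one of these rounds has mean at least $\exp(pt_1/10)=n^{\Omega(1)}$. Chebyshev's inequality completes the proof. \qed
\end{proof}

\section{Convergence on Expanders}
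\label{sec:conv}

Now let the network be a $d$-regular $\mu$-expander, and let $q>1$. The constants $c,C$ depend only on $q$ and $\mu$. We split the error into a rough part, which contains the jumps, and a smooth part. We then show that the jumps feed back weakly, and that the smooth part nearly obeys a stable deterministic equation.

\subsection{The Error Equation}

\parhead{Notation}
Processes vanish at negative times. A process on nodes is also regarded as a process on links, by using the sender's value. For a process $X$ on links, $\av X_i$ is its average over the $d$ links into $i$. Thus $\av X=RX$ for a process on nodes. On each link, with $\tau=\tau_\ell(t)$, we define
\[
AX(t)=\frac1{a_\ell(t)}\sum_{s=\tau}^tX(s),\qquad
SX(t)=p\sum_{s=\tau}^tX(s),\qquad
LX(t)=X(\tau-1).
\]

Fix a finite horizon $H$ and a rate $\alpha\ge0$. Split $\{0,\dots,H\}$ into consecutive \defn{blocks} $\cB$ of $T$ rounds, the last possibly shorter. Let $\cB^-$ be the $T$ rounds preceding $\cB$. For a random vector $X$, let $[X]=(\E|X|_q^q)^{1/q}$. For a process $X$, let
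\[
\|X\|^q=\sum_{t=0}^H\exp(q\alpha t)[X(t)]^q,\qquad
\|X\|_*^q=T\sum_{\cB}\exp(q\alpha\min\cB)\Bigl[\max_{t\in\cB}|X(t)|\Bigr]^q,
\]
where the maximum is taken entrywise. These norms are finite for adapted processes, and no constant below depends on $H$.

Let $\zeta X(t)=X(t-1)$. A \defn{filter} is a power series $\sum_kG_k\zeta^k$ with scalar or matrix coefficients. Its \defn{weight} is $\sum_k\exp(\alpha k)\|G_k\|_{q\to q}$, which bounds its operator norm for $\|\cdot\|$. For $\alpha\le p$, we have $\|X\|\le C\|X\|_*$ and $\|\zeta^kX\|_*\le C\exp(\alpha k)\|X\|_*$. We use the commuting filters
\begin{gather*}
P=\frac{p\zeta}{1-f\zeta},\qquad B=1-P=\frac{1-\zeta}{1-f\zeta},\qquad Q=(2-\zeta)(1-f\zeta)-p\zeta R,\\
F=(1-\zeta)Q^{-1},\qquad K=f\zeta FP,\qquad g=\sum_{a\ge1}\frac{pf^{a-1}}a\sum_{k=0}^{a-1}\zeta^k,\qquad\Gamma=gR.
\end{gather*}
The filter $\Gamma$ is the mean of the operator $X\mapsto\av{AX}$ when the ages are geometrically distributed.

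\parhead{Rough and smooth parts}
Fix a reference value $z\in\{0,\vb\}$. For $t\ge0$ put $u(t)=e(t)-z$ and $W(t)=V(t)-z$. Then $J=\hat x-x+W-u$ and $J/a=W-Au$. Define martingale differences by $m(0)=m'(0)=0$ and
\[
m(t+1)=\av{(p-\chi(t+1))J(t)},\qquad m'(t+1)=\av{(p-\chi(t+1))(W-Au)(t)}.
\]
In identities between filtered processes, a constant vector stands for the process supported at time $0$. Equations~\eqref{eq:alg} and~\eqref{eq:step} give
\begin{align*}
(2-\zeta-\zeta R)u&=2(v-z)+(1-\zeta)\av{\hat x-x},\\
(1-f\zeta)\av{\hat x-x}&=f\zeta(\av W-Ru)+m,\\
(1-f\zeta)\av W&=-z+p\zeta\av{Au}+m'.
\end{align*}
The first two combine to $Qu=2(1-f\zeta)(v-z)+(1-\zeta)(f\zeta\av W+m)$. Define
\[
M=\frac m{1-f\zeta},\quad M'=\frac{m'}{1-f\zeta},\quad\nu=\frac M{2-\zeta},\quad r=(1-\zeta)\nu,\quad w=u-r.
\]
Here $r$ is the rough part and $w$ is the smooth part. Since $Qr=(1-\zeta)(m-p\zeta R\nu)$, we obtain
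\begin{equation}
\label{eq:w}
w=K\av{Aw}+\phi,\qquad\phi=\phi_0+K\av{Ar}+\zeta F(fM'+pR\nu),
\end{equation}
where the deterministic term is
\[
\phi_0=2(1-f\zeta)Q^{-1}(v-z)-f\zeta F\frac z{1-f\zeta}.
\]
Finally, write $w=h+y$ with $h=Bw$ and $y=Pw$. Then $y(t+1)=y(t)+ph(t)$, so
\begin{equation}
\label{eq:osc}
w(s)-y(t)=h(s)-p\sum_{s\le s'<t}h(s')\quad(s\le t),\qquad|Aw-y|\le A|h|+S|h|.
\end{equation}
Thus $h$ measures how much $w$ varies in time. We will bound all random terms by $\|h\|$ rather than $\|w\|$, since the latter can be larger by a factor of order $1/p$.

\subsection{Four Estimates}

\parhead{The averaged equation}
We first treat~\eqref{eq:w} with $\Gamma w$ in place of $\av{Aw}$.

\begin{lemma}
\label{lem:filter}
There are intervals $I_\mu\subseteq(1,\infty)$, each with $2$ in its interior, such that every $q>1$ lies in $I_\mu$ for all small $\mu$, and the following holds. For $q\in I_\mu$ there is $c_0=c_0(q,\mu)\in(0,1/(8q)]$ such that, for $0\le\alpha\le c_0p^2$:
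\begin{enumerate}
\item[(i)] $P$, $F$, $K$ and $(1-f\zeta)Q^{-1}(I-\Pi)$ have weight at most $C$;
\item[(ii)] $B(I-K\Gamma)^{-1}$ and $p(I-K\Gamma)^{-1}$ have operator norm at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha_1=cp$ with $c$ small. For $\alpha\le\alpha_1$, the filters $P$, $g$ and $1/(2-\zeta)$ have weight $1+O(\alpha/p)$. Interpolation gives $\|R^k-\Pi\|_{q\to q}\le2\mu^{\theta k}$, where $\theta=2\min(1/q,1-1/q)$. Therefore
\[
(1-f\zeta)Q^{-1}(I-\Pi)=\frac1{2-\zeta}\sum_{k\ge0}\Bigl(\frac P{2-\zeta}\Bigr)^k(R^k-\Pi)
\]
has bounded weight. So does its product with $B$, which is $F(I-\Pi)$. On constant vectors, $Q=(1-\zeta)(2-f\zeta)$ and $F=1/(2-f\zeta)$. This proves (i) for every $q>1$ and $\alpha\le\alpha_1$.

For (ii), note that $\exp(\alpha k)-1\le(\alpha/\alpha_1)\exp(\alpha_1k)$ by convexity. Hence, if a filter has bounded weight at rate $\alpha_1$, its weight and its operator norm at rate $\alpha$ exceed those at rate $0$ by $O(\alpha/p)$. We treat vectors of mean zero and constant vectors separately.

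\emph{Mean zero.} Let $\rho$ be an eigenvalue of $R$, and let $\zeta\ne1$ be a complex number of modulus $1$. Since $\zeta/(1-\zeta)$ has real part $-1/2$,
\[
\operatorname{Re}\frac Q{1-\zeta}=\operatorname{Re}\Bigl(2-f\zeta+\frac{p(1-\rho)\zeta}{1-\zeta}\Bigr)\ge2-f-p=1.
\]
Thus $|F|,|P|,|g|\le1$. By Parseval's identity, $K\Gamma(I-\Pi)$ has norm at most $\mu$ on $\ell^2$ of time and nodes.

Let $I_\mu$ be the set of $q$ for which the supremum of its $\ell^q$ norm, over all $\mu$-expanders and all $p$, is less than $1$. By (i) this supremum is finite for each $q>1$. By Riesz--Thorin, $I_\mu$ is an interval with $2$ in its interior. For fixed $q$ and $\mu\le1/2$, the supremum is $O(\mu^\theta)$, because $K\Gamma(I-\Pi)=Kg(R-\Pi)$ and every such network is a $\frac12$-expander. Hence $q\in I_\mu$ for small $\mu$. For $q\in I_\mu$ and small $c_0$, the norm at rate $\alpha$ is at most $1-c$, and a Neumann series gives (ii).

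\emph{Constants.} Here $K\Gamma=P\kappa$, where $\kappa=f\zeta g/(2-f\zeta)$ has nonnegative coefficients with sum $\vartheta=f/(2-f)\le1-p$. The weight of $P\kappa$ is at most $(1-p)(1+C\alpha/p)\le1-p/2$. So $(1-P\kappa)^{-1}$ has weight at most $2/p$.

Write $\vartheta-\kappa=(1-\zeta)\bar\kappa$. The coefficients of $\bar\kappa$ are tail sums of those of $\kappa$, and
\[
p\bar\kappa(1)=p\kappa'(1)=p\vartheta\Bigl(\frac2{2-f}+\frac f{2p}\Bigr)=\vartheta(1-\vartheta)+\frac{\vartheta f}2\le\frac34.
\]
Evaluating at $\zeta=\exp(\alpha_1)$ shows that $p\zeta\bar\kappa$ has bounded weight at rate $\alpha_1$. Its weight at rate $\alpha$ is therefore at most $7/8$. Now $1-P\kappa=B(1+p\zeta\bar\kappa)+(1-\vartheta)P$, so
\[
B(1-P\kappa)^{-1}=(1+p\zeta\bar\kappa)^{-1}\bigl(1-(1-\vartheta)P(1-P\kappa)^{-1}\bigr).
\]
Since $1-\vartheta\le2p$, this filter has bounded weight. \qed
\end{proof}

\parhead{Operators on one link}
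The next lemma allows the process to be correlated with past deliveries on the link.

\begin{lemma}
\label{lem:link}
If $0\le\alpha\le p/(4q)$ and $X$ is adapted, then
\[
\|AX\|+\|LX\|+\|SX\|_*\le C\|X\|,\qquad\|LX\|_*\le C\|X\|_*.
\]
\end{lemma}

\begin{proof}
For $k\le t$, the event $\tau(t)\le t-k$ has probability $f^k$ and is independent of $X(t-k)$. Hence $[SX(t)]\le p\sum_kf^{k/q}[X(t-k)]$. Similarly, $[LX(t)]^q=\sum_kpf^k[X(t-k-1)]^q$. These give $\|SX\|+\|LX\|\le C\|X\|$.

In rounds with $a(t)>T$ we have $|AX|\le S|X|$. The other rounds form disjoint intervals of length at most $T$, each starting at a delivery or at time $0$. On each of them the exponential weights are comparable, and we apply Hardy's inequality $\sum_a|a^{-1}\sum_{s=1}^aX_s|^q\le(q/(q-1))^q\sum_s|X_s|^q$. This bounds $\|AX\|$.

Finally, for every $t\in\cB^-$,
\[
\max_{\cB}|SX|\le S|X|(t)+p\sum_{\cB^-\cup\cB}|X|,\qquad\max_{\cB}|LX|\le|LX(t)|+\max_{\cB^-\cup\cB}|X|.
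\]
Taking $q$th powers and summing over $t\in\cB^-$ gives the bounds in $\|\cdot\|_*$. \qed
\end{proof}

\parhead{The jumps}
From now on, $q\in I_\mu$ and $\alpha\le c_0p^2$. Define
\[
\omega(a)=(dpa)^{1-q}+\mathbf1_{q>2}\,(dpa)^{-q/2},\qquad\eta^q=p\sum_{a=1}^T\omega(a).
\]
The first term of $\omega$ contributes exactly $\lambda=\Lambda_q(p)/d^{q-1}$ to $\eta^q$. By H\"older's inequality, the second contributes at most $2\lambda^{q/(2q-2)}$. Hence $\eta$ is small whenever $\lambda$ is. Since $\omega$ decreases, $\omega(a)\le\eta^q$ for $a\ge T$.

We use Burkholder's inequalities~\cite{Burk} in the following form. For martingale differences $X_k$ and $q>1$,
\begin{equation}
\label{eq:burk}
\E\max_l\Bigl|\sum_{k\le l}X_k\Bigr|^q\le C\sum_k\E|X_k|^q+C\,\mathbf1_{q>2}\,\E\Bigl(\sum_k\E(X_k^2\mid\text{past})\Bigr)^{q/2}.
\end{equation}

\begin{lemma}
\label{lem:jumps}
If $\eta$ is below a sufficiently small constant, then
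\[
\|\phi-\phi_0\|+p\|r\|\le C\eta\,(\|h\|+|z|/p).
\]
\end{lemma}

\begin{proof}
Let $\gamma_s\in[0,1]$ be deterministic, with $\sum_s\gamma_s\le a$. In each round, reveal the links into $j$ one at a time. Then~\eqref{eq:burk}, the bound $\E|\chi-p|^q\le2p$ and Jensen's inequality give
\begin{equation}
\label{eq:mart}
\E\max_l\Bigl|\frac1{pa}\sum_{s\le l}\gamma_sm_j(s)\Bigr|^q\le C\,\frac{\omega(a)}a\sum_s\gamma_s\,\E\av{|J(s-1)|^q}_j.
\end{equation}
The same holds for $m'$, with $W-Au$ in place of $J$.

\emph{Step 1: the martingale terms.} Taking $\gamma_s=f^{t-s}$ for $s\le t$ and $a=T$ gives $\|M\|\le C\eta\|J\|$, and similarly for $M'$. For $t\in\cB^-$ and $t'\in\cB$,
\[
M(t')=M(t)+\sum_{t<s\le t'}\bigl(m(s)-pM(s-1)\bigr).
\]
Bound the partial sums of $m$ over $\cB^-\cup\cB$ by~\eqref{eq:mart} with $a=2T$, and sum $q$th powers over $t\in\cB^-$. This gives $\|M\|_*\le C\eta\|J\|$. Hence
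\begin{equation}
\label{eq:nu}
\|\nu\|_*\le C\eta\|J\|,\qquad\|M'\|\le C\eta\|W-Au\|.
\end{equation}

\emph{Step 2: the false velocities.} We claim that
\begin{equation}
\label{eq:Ar}
\|Ar\|\le C\eta p\|J\|_*.
\end{equation}
We have $r=r'-p\zeta\nu$ with $r'=m/(2-\zeta)$. Lemma~\ref{lem:link} and~\eqref{eq:nu} handle the second term. On the link $\ell=(j,i)$, with $a=a_\ell(t)$,
\[
Ar'(t)=\frac1a\sum_{s\le t}\gamma_sm_j(s),\qquad\gamma_s=\sum_{s'=\max(s,\tau_\ell(t))}^t2^{s-s'-1}.
\]
Here $\gamma_s\le1$ and $\sum_s\gamma_s\le a$. These coefficients depend only on the sequence $\chi_\ell$. Since $\ell$ is not a link into $j$, the proof of~\eqref{eq:mart} remains valid conditionally on that whole sequence. Therefore
\[
\E|Ar'(t)|^q\le Cp^q\,\E\bigl(\omega(a_\ell(t))\,AY(t)\bigr),\qquad\text{where }Y=\frac\zeta{2-\zeta}\av{|J|^q}_j.
\]
When $a_\ell(t)>T$, the integrand is at most $\eta^qSY(t)$, and $\E SY(t)=p\sum_kf^k\E Y(t-k)$. These terms contribute at most $C\eta^qp^q\|J\|^q$ to $\|Ar'\|^q$.

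For the other terms, fix a block $\cB$ and put $\omega_t=\omega(a_\ell(t))\mathbf1\{a_\ell(t)\le T\}$. Let $\overline Y(t)$ be the maximum of $Y$ over the rounds of $\cB^-\cup\cB$ up to $t$. Then $\omega_tAY(t)\le\omega_t\overline Y(t)$ on $\cB$. Between two deliveries each age occurs at most once, so for $s\in\cB$,
\[
\E\Bigl(\sum_{t\in\cB,\,t\ge s}\omega_t\Bigm|\cF_s\Bigr)\le(1+pT)\sum_{a=1}^T\omega(a)\le3T\eta^q.
\]
Write $\overline Y$ as its value in the first round of $\cB$ plus its later increments. All of these are nonnegative and adapted, and so
\[
\sum_{t\in\cB}\E\bigl(\omega_t\overline Y(t)\bigr)\le3T\eta^q\,\E\max_{\cB^-\cup\cB}Y.
\]
After summing over blocks and averaging over links, these terms contribute at most $C\eta^qp^q\sum_k2^{-k}\|\zeta^kJ\|_*^q\le C\eta^qp^q\|J\|_*^q$. This proves~\eqref{eq:Ar}.

\emph{Step 3: the discrepancies.} The velocity rule reads $W=LAu-z\mathbf1\{\tau=0\}$. Also $y-Ly=S\zeta h$. With~\eqref{eq:J}, this gives
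\begin{align*}
W-y&=L(Au-y)-S\zeta h-z\mathbf1\{\tau=0\},\\
pJ&=S(W-y-h)-p(\nu-L\nu).
\end{align*}
Since $\|\mathbf1\{\tau=0\}\|\le C/p$, Lemma~\ref{lem:link} and~\eqref{eq:osc} yield
\[
\|Au-y\|+\|W-y\|+p\|J\|_*\le C\bigl(\|h\|+|z|/p+\|Ar\|+p\|\nu\|_*\bigr).
\]
By~\eqref{eq:nu} and~\eqref{eq:Ar}, the last two terms are at most $C\eta p\|J\|_*$, and for small $\eta$ they can be absorbed on the left. Thus $\|W-Au\|+p\|J\|_*\le C(\|h\|+|z|/p)$. Substituting this into~\eqref{eq:nu} and~\eqref{eq:Ar} bounds $r=(1-\zeta)\nu$ and every term of $\phi-\phi_0$. \qed
\end{proof}

\parhead{Averaging over the ages}
It remains to compare $\av{Aw}$ with $\Gamma w$. The law of large numbers does not apply directly, because $w$ depends on the ages. We show that $w$ is close to its conditional expectation given a much earlier history, of which the ages are nearly independent.

\begin{lemma}
\label{lem:ages}
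Let $\Xi=\av{Aw}-\Gamma w$. For every integer $N\ge1$ there is a constant $C_N$, depending only on $N$, $q$ and $\mu$, such that
\[
\|\Xi\|\le\bigl(C\exp(-N/(2q))+C_N\eta\bigr)\|h\|+C_N\|\phi\|.
\]
\end{lemma}

\begin{proof}
Let $t_0\ge0$ be a multiple of $NT$. Consider the window $(t_0,t_1]$, where $t_1=\min(H,t_0+2NT)$. Let $\E_0$ be the expectation given $\cF_{t_0}$, and put $\tilde w=\E_0w$, $\tilde h=\E_0h$ and $\tilde y=\E_0y$. These processes are adapted and satisfy~\eqref{eq:osc}. Define
\[
X=w-\tilde w,\qquad b=\av{A\tilde w}-\E_0\av{A\tilde w},\qquad b'=\E_0\av{A\tilde w}-\Gamma\tilde w.
\]
Then $\Xi=\av{AX}-\Gamma X+b+b'$, and both $X$ and $b$ vanish up to time $t_0$.

\emph{The term $b$.} Given $\cF_{t_0}$, the values of $(A\tilde w-\tilde y)(t)$ on the $d$ links into a node are independent. Since $d^{1-q}+\mathbf1_{q>2}\,d^{-q/2}\le C\omega(T)$, inequality~\eqref{eq:burk} gives $[b(t)]\le C\eta[(A\tilde w-\tilde y)(t)]$. Apply~\eqref{eq:osc}, and then Lemma~\ref{lem:link} with rate $p/(4q)$ and horizon $t_1$. We obtain
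\begin{equation}
\label{eq:b}
\sum_{t_0<t\le t_1}[b(t)]^q\le C\eta^q\sum_{s\le t_1}\exp(p(s-t_0)/4)[h(s)]^q.
\end{equation}

\emph{The terms in $X$.} By Lemma~\ref{lem:filter}(i), the coefficients of $K=f\zeta FP$ have norm at most $Cp$, and the constant coefficient is zero. Subtracting from~\eqref{eq:w} its conditional expectation gives
\[
[X(t)]\le Cp\sum_{t_0<s<t}\bigl([AX(s)]+[b(s)]\bigr)+2[\phi(t)].
\]
By H\"older's inequality and Lemma~\ref{lem:link} with rate $0$,
\[
[X(t)]^q\le C_Np\sum_{t_0<s<t}\bigl([X(s)]^q+[b(s)]^q\bigr)+C[\phi(t)]^q.
\]
The window has at most $4N/p$ rounds. Gronwall's inequality and the boundedness of $A$ and $\Gamma$ therefore give
\begin{equation}
\label{eq:gron}
\sum_{t_0<t\le t_1}[\Xi(t)-b'(t)]^q\le C_N\sum_{t_0<t\le t_1}\bigl([b(t)]^q+[\phi(t)]^q\bigr).
\end{equation}

\emph{The term $b'$.} Let $t>t_0+NT$. The two terms of $b'(t)$ average the quantities $a^{-1}\sum_{k<a}\tilde w_j(t-k)$ against two laws for $a$: the conditional law of the age, and the law $pf^{a-1}$. Both are probability laws, so we may subtract $\tilde y_j(t)$ from these quantities. The laws agree for $a\le NT$. For $a>NT$, the centered quantity is at most $2p\sum_{k<a}|\tilde h_j(t-k)|$ in modulus, by~\eqref{eq:osc}. With $k'=\max(k,NT)$, the event $a_\ell(t)>k'$ has probability at most $f^{k'}$ and is independent of the $\cF_{t-k'}$-measurable variable $\tilde h(t-k)$. Hence
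\begin{equation}
\label{eq:bias}
\begin{aligned}
{[b'(t)]}&\le4p\sum_{k\ge0}f^{\max(k,NT)/q}[h(t-k)]\\
&\le4\exp(-N/(2q))\sum_{k\ge0}p\exp(-pk/(2q))[h(t-k)].
\end{aligned}
\end{equation}

Each round $t>NT$ lies in $(t_0+NT,t_0+2NT]$ for exactly one $t_0$, and we use that $t_0$ to decompose $\Xi(t)$. By~\eqref{eq:bias}, the terms $b'$ have total norm at most $C\exp(-N/(2q))\|h\|$. For the other terms, multiply~\eqref{eq:b} and~\eqref{eq:gron} by $\exp(q\alpha t_0)$ and sum over $t_0$. Since $q\alpha\le p/8$, their norm is at most $C_N(\eta\|h\|+\|\phi\|)$. Finally, the same Gronwall argument applied directly to~\eqref{eq:w} gives $\sum_{t\le NT}[\Xi(t)]^q\le C_N\|\phi\|^q$, where the sum is cut at $H$. \qed
\end{proof}

\subsection{Closing the Loop}

\begin{theorem}
\label{thm:conv}
For $\mu\in(0,1)$ and $q\in I_\mu$ there are $c,C>0$ with the following property. Consider MDFU-LP on a $d$-regular $\mu$-expander. If $\Lambda_q(p)\le c\,d^{q-1}$, then for every input $v$ and every round $t$,
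\[
\bigl(\E|e(t)-\vb|_q^q\bigr)^{1/q}\le Cp^{-2}\exp(-cp^2t)\,|v|_q.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:w}, $w=(I-K\Gamma)^{-1}(K\Xi+\phi)$. Lemma~\ref{lem:filter} gives $\|h\|+p\|w\|\le C(\|\Xi\|+\|\phi\|)$. By Lemmas~\ref{lem:jumps} and~\ref{lem:ages}, this is at most
\[
\bigl(C\exp(-N/(2q))+C_N\eta\bigr)\|h\|+C_N(\|\phi_0\|+|z|/p).
\]
Choose first $N$ large, and then the constant in the hypothesis small, so that the coefficient of $\|h\|$ is at most $1/2$. Then
\begin{equation}
\label{eq:main}
\|h\|+p\|w\|\le C(\|\phi_0\|+|z|/p),\qquad p\|r\|\le C\eta(\|\phi_0\|+|z|/p).
\end{equation}
Take $z=\vb$ and $\alpha=c_0p^2$. As $v-z$ has mean zero, Lemma~\ref{lem:filter}(i) gives $\|\phi_0\|\le C|v|_q/p$. Hence $\|u\|\le\|w\|+\|r\|\le Cp^{-2}|v|_q$ for every horizon $H$, which implies the claim. \qed
\end{proof}

\section{Thresholds and Convergence Time}
\label{sec:time}

On regular expanders, the conditions of Theorems~\ref{thm:div} and~\ref{thm:conv} differ only by a constant factor.

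\begin{theorem}
\label{thm:thr}
For $\mu\in(0,1)$ and $q\in I_\mu$ there are $d_0,c,C>0$ such that the following holds on every $d$-regular $\mu$-expander with $d\ge d_0$, for every input $v\ne0$.
\begin{enumerate}
\item[(i)] If $q<2$, the $q$th moment of the error tends to zero for every $p>0$.
\item[(ii)] If $q=2$, it tends to zero for $p\ge\exp(-cd)$ and is unbounded for $p\le\exp(-Cd)$.
\item[(iii)] If $q>2$, it tends to zero for $p\ge Cd^{-(q-1)/(q-2)}$ and is unbounded for $p\le cd^{-(q-1)/(q-2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Substitute~\eqref{eq:Lambda} into Theorem~\ref{thm:conv}, and into Theorem~\ref{thm:div} with $\delta=\Delta=d$. \qed
\end{proof}

Since $I_\mu$ always contains exponents below $2$, individual runs converge even where the mean-square error diverges.

\begin{theorem}
\label{thm:time}
For $\mu\in(0,1)$ there are $d_0,c,C>0$ such that the following holds for MDFU-LP on every $d$-regular $\mu$-expander with $d\ge d_0$, at every loss rate $f=1-p<1$.
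\begin{enumerate}
\item[(i)] For every input, all estimates converge to $\vb$ almost surely.
\item[(ii)] For nonnegative inputs with $\vb>0$ and for $0<\xi<1$, we have $t_\xi\le Cp^{-2}\ln(n/(p\xi))$ with probability at least $1-1/n$.
\item[(iii)] For inputs in $[1,2]$ and $p\le c$, we have $t_{1/2}\ge cp^{-2}$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $q\in I_\mu$ with $q<2$. By~\eqref{eq:Lambda}, $\eta^q=\Lambda_q(p)/d^{q-1}\le Cd^{1-q}$ for all $p$. So Theorem~\ref{thm:conv} applies when $d_0$ is large. The $q$th moments are then summable over $t$, which proves (i).

For (ii), note that $|v|_q\le n\vb$. Markov's inequality and a union bound give
\[
\Pr(t_\xi>t)\le\frac n{(\xi\vb)^q}\sum_{s\ge t}\E|e(s)-\vb|_q^q\le\frac{Cn^{q+1}}{\xi^qp^{2q+2}}\exp(-cp^2t),
\]
and the claim follows.

For (iii), use~\eqref{eq:main} with $z=0$, $\alpha=0$ and $H=\lfloor\varepsilon/p^2\rfloor$, where $\varepsilon>0$ is a small constant. On constant vectors,
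\[
(1-f\zeta)Q^{-1}=\frac1{2-f\zeta}\Bigl(1+\frac{p\zeta}{1-\zeta}\Bigr).
\]
With Lemma~\ref{lem:filter}(i), this gives $\|\phi_0\|\le C(1+pH^{1/q})$. Since $q<2$, we have $pH^{1/q}\ge1$ once $p$ is small in terms of $\varepsilon$. Then
\[
\|h\|\le CpH^{1/q},\qquad\|y\|\le pH\|h\|\le C\varepsilon H^{1/q},\qquad\|r\|\le C\eta H^{1/q}.
\]
Here $e=h+y+r$, and so
\[
\frac1H\sum_{t=1}^H\E|e(t)|_1\le H^{-1/q}\|e\|\le C(p+\varepsilon+\eta)\le\frac1{40}
\]
if $\varepsilon$ and $p$ are small and $d_0$ is large. If $t_{1/2}\le H/2$, then $|e(t)|_1\ge1/2$ in at least half of these rounds. By Markov's inequality, this has probability at most $1/10$. \qed
\end{proof}

We have not optimized the constants, and our convergence results need regularity. They therefore do not cover the Erd\H os--R\'enyi network of average degree $10$ simulated in~\cite{MDFU}. We also leave open whether there is any network on which MDFU-LP fails to converge almost surely.

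\end{document}
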